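# On Recovering a Convolutional Code from its Weight Enumerator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical weight enumerator of a convolutional code counts the atomic codewords by weight and length. By an example of Shearer and McEliece, it does not always determine the weight enumerator of the dual code. It will be shown that it often determines the code itself. For fixed $n\ge2$ and all large $\delta$, a proportion at least $c_n>0$ of the binary codes of rate $1/n$ and degree $\delta$ are determined by their weight enumerators, among all binary convolutional codes of length $n$, up to a permutation of the coordinates and reversal of time. For these codes the weight enumerator therefore determines that of the dual code. The proof reads the generator polynomials off the $2$-adic behavior of the enumerator at a fourth root of unity.

## 1 Introduction

Two theorems of MacWilliams [10] govern the weights of linear block codes. The weight enumerator of a code determines that of its dual, and the weights of the individual codewords determine the code up to monomial equivalence. For convolutional codes the usual weight counting object is Viterbi's series $\Omega(W,L)$, which enumerates the atomic codewords by weight and length [18]. One would like to know how much this series says about the code and its dual.

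In 1977 Shearer and McEliece [15] found two binary codes of rate $1/3$ that share $\Omega$ while their duals do not. Later work therefore turned to other invariants. Extending a result of Abdel-Ghaffar [1], Gluesing-Luerssen and Schneider [7] conjectured a MacWilliams Identity for the adjacency matrix $\Lambda$ of the state diagram. They proved it for a class of codes in [7] and in general in [8]. Identities for truncated and tail-biting codes appear in [3], [4]. The matrix $\Lambda$ also determines the code up to monomial equivalence, as shown in [5] for binary codes of rate $1/n$ and in [9] for all codes with positive Forney indices; see also [6]. These results use the entries of $\Lambda$, which tell which weight belongs to which state transition. The series $\Omega$ carries no such labels.

In this paper we will show that, for a positive proportion of the binary codes of rate $1/n$ and large degree, $\Omega$ alone determines the code up to permuting the coordinates and reversing time. Both operations always preserve $\Omega$. For these codes $\Omega$ thus determines the enumerator of the dual, and it determines $\Lambda$ up to transposition and relabeling.

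More precisely, suppose the generators $g_1,\dots,g_n$ all have degree $\delta$ and constant term $1$, and write $\sum_j g_j(z)g_j(z^{-1})=F(z+z^{-1})$. Consider the encoders for which some $g_j$ has even weight, $\deg F\ge\delta-1$, and $F$ has no irreducible factor of degree at most $K$. Theorem 8.1 states that, for large $\delta$, all but a proportion $O_n(K^{-1/5})$ of them are determined by $\Omega$. We know of no earlier result recovering a positive proportion of the codes of a fixed rate from $\Omega$.

Some ingredients are classical. Binary weight enumerators become Gauss sums at $W=\pm i$, see [17]. The group and the lattice of Sections 3 and 4 are the extraspecial group and the Barnes–Wall lattice known from the theory of Clifford groups [12]. The ambiguity treated in Section 7 is the one behind homometric sets [14] and the reconstruction of strings from substring compositions [2]. An analogous inverse problem for real potentials on shift spaces has been studied by Pollicott and Weiss [13].

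The argument runs as follows. In Section 3 we will extract from $\Omega$ the joint moments of two commuting operators. In Section 4 these operators will be reduced modulo $1+i$. Their joint eigenvalues then typically become the subset sums of a list of elements indexed by the roots of $F$. In Section 5 we will recognize this list as the set of most frequent differences between eigenvalues, and from there recover each $g_j(z)g_j(z^{-1})$. Section 6 counts the encoders to which this applies, and Section 7 passes from these products to the $g_j$. The main results follow in Section 8.

We close the introduction with the basic notions. Throughout, $\mathbb F=\mathbb F_2$ and $n\ge2$ is fixed. An $(n,k,\delta)$ code is the row module $\mathcal C=\operatorname{im}G\subseteq\mathbb F[z]^n$ of a *basic* (right invertible) matrix $G\in\mathbb F[z]^{k\times n}$ whose $k$-minors have maximal degree $\delta$. The dual $\widehat{\mathcal C}$ is taken with respect to the standard bilinear form on $\mathbb F[z]^n$. The weight $\mathrm{wt}(v)$ is the number of nonzero coefficients of $v$. The entry $\Lambda_{X,Y}\in\mathbb Z[W]$ enumerates the outputs on the transitions from state $X$ to state $Y$ of a minimal encoder. A nonzero codeword is *atomic* if its path starts in the zero state at time $0$ and does not return there before its end. The *weight enumerator* is
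$$\Omega(W,L)=\sum_{v\text{ atomic}}W^{\mathrm{wt}(v)}L^{\deg v+1}.$$

## 2 Preliminaries

Let $A_l(W)=(\Lambda^l)_{0,0}$ be the weight enumerator of the set of codewords of degree less than $l$. Cutting a closed path at its returns to the zero state gives, as in [11] and [5, Thm. 3.8],
$$\sum_{l\ge0}A_lL^l=(1-L-\Omega)^{-1}.\tag{2.1}$$
Hence knowing $\Omega$ is the same as knowing all $A_l$.

For a Laurent polynomial $g$ put $g^*=g(z^{-1})$. Let $\mathcal P_m$ be the set of polynomials of degree $m$ with constant term $1$, and put $\tilde g=z^mg^*$ for $g\in\mathcal P_m$.

**Definition 2.1** Let $\mathcal G_\delta=\mathcal P_\delta^{\,n}$. For $G=(g_1,\dots,g_n)\in\mathcal G_\delta$, basic or not, put $A_l=\sum_{\deg u<l-\delta}W^{\mathrm{wt}(uG)}$. We write $G\approx G'$ if $G$ and $G'$ have the same $A_l$ for all $l$. We call $G'$ *equivalent* to $G$ if it is a permutation of $G$ or of $\tilde G=(\tilde g_1,\dots,\tilde g_n)$. Finally, $G$ is *determined by its weight enumerator* if it is basic and every binary convolutional code of length $n$ with the same $\Omega$ has an encoder equivalent to $G$.

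Equivalent rows satisfy $G\approx G'$. The restriction to $\mathcal G_\delta$ excludes delays of single coordinates. Such a delay relates the two encoders $(1,z,1+z)$ and $(z,z,1+z)$ of [15], as noted in [4].

**Lemma 2.2** *Let $G\in\mathcal G_\delta$.*

*(a) If $G$ is basic, every code of length $n$ with the same $\Omega$ has an encoder in $\mathcal G_\delta$.*

*(b) If $G'\in\mathcal G_\delta$ and $G\approx G'$, then for each $m\ge0$ there is a permutation $\tau$ of $\mathcal P_m$ such that $\mathrm{wt}(uG)=\mathrm{wt}(\tau(u)G')$ for all $u\in\mathcal P_m$.*

PROOF: (a) An $(n,k,\delta)$ code has $A_l(1)=2^{kl-\delta}$ for large $l$, so the other code is an $(n,1,\delta)$ code. The mean weight of a binary linear block code is half the size of its support. For $l\ge2\delta$ the words of $\operatorname{im}G$ of degree less than $l$ cover all $nl$ positions, so the same holds for the other code. The positions at times $0$ and $l-1$ show that its generators lie in $\mathcal P_\delta$.

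(b) The sum $\sum_{u\in\mathcal P_m}W^{\mathrm{wt}(uG)}$ equals $A_{\delta+1}-1$ for $m=0$ and $A_{\delta+m+1}-2A_{\delta+m}+A_{\delta+m-1}$ for $m\ge1$. $\Box$

The Laurent polynomials fixed by $*$ are the polynomials in $y=z+z^{-1}$. Their degrees, roots and factors will always be taken in $\mathbb F[y]$.

**Definition 2.3** For $G\in\mathcal G_\delta$ put
$$h_j=g_jg_j^*,\qquad F=\sum_{j=1}^nh_j=\sum_af_az^a,\qquad J=\{j\mid g_j(1)=1\},\qquad h_J=\sum_{j\in J}h_j .$$
We call the $h_j$ the *autocorrelations* of $G$. For $K\ge1$ we say that $G$ is *$K$-rough* if $\deg F\ge\delta-1$, no irreducible factor of $F$ has degree at most $K$, and $|J|<n$. For a simple root $\alpha\ne0$ of $F$ we put
$$r_\alpha=\frac{h_J(\alpha)}{\alpha\dot F(\alpha)},\qquad\text{where }\dot F=\frac{dF}{dy}.$$

Notice that the value $F(0)$ at $y=0$ satisfies $F(0)=f_0\equiv|J|\equiv\mathrm{wt}(G)\pmod 2$. Hence a $K$-rough row has odd weight. Objects belonging to a second row $G'$ will carry a prime.

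**Example 2.4** For $G=(1+z+z^3,\,1+z^3)$ we have $h_1=y^3+y^2+1$, $h_2=y^3+y$ and $J=\{1\}$. Thus $F=y^2+y+1$, the row is $1$-rough, and $r_\alpha=\alpha$ for both roots of $F$.

## 3 The Weight Enumerator at a Fourth Root of Unity

**General Assumption 3.1** In Sections 3–5 let $G\in\mathcal G_\delta$ have odd weight $w$, and let $d=\deg F\ge1$. We put $\pi=1+i$ and $W_0=i^w$. Bits in exponents are read as the integers $0$ and $1$.

Modulo $4$, the weight of a sum of binary vectors is the sum of their weights minus twice the sum of their pairwise inner products. Therefore, for $u=\sum_su_sz^s$,
$$W_0^{\mathrm{wt}(uG)}=i^{\sum_su_s}(-1)^{\sum_{s<t}f_{t-s}u_su_t}.\tag{3.1}$$
This leads to the following transfer operator on the functions $\phi$ on $\mathbb F^d$:
$$(U\phi)(x_1,\dots,x_d)=\pi^{-1}\sum_{u\in\{0,1\}}i^u(-1)^{u\sum_{a=1}^df_ax_a}\,\phi(u,x_1,\dots,x_{d-1}).$$
It depends only on $F$, and it is unitary because $f_d=1$. Put $\sigma(B)=U^{-1}BU$. For $1\le a\le d$ let $Z_a$ be multiplication by $(-1)^{x_a}$, and let $X_a$ flip the bit $x_a$. Since $\sigma(Z_a)=Z_{a+1}$ for $a<d$, we may define $Z_a=\sigma^{a-1}(Z_1)$ for all $a\in\mathbb Z$.

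Inserting $Z_1$ after the first $s+1$ factors of $U^N$ records the sign $(-1)^{u_s}$. Hence, for $k\ge0$ and $0\le s_1<\dots<s_k<N-d$,
$$\sum_{\deg u<N-d}W_0^{\mathrm{wt}(uG)}(-1)^{u_{s_1}+\dots+u_{s_k}}=\pi^N\big(Z_{-s_1}\cdots Z_{-s_k}U^N\big)_{0,0}.\tag{3.2}$$

Put $E_a=iZ_a$, and let $\mathcal E$ be the group generated by $-I$ and all $E_a$. For $T\subseteq\{1-d,\dots,d\}$ let $E_T=\prod_{a\in T}E_a$, with the factors in increasing order. Finally, let $V=\mathbb F[z,z^{-1}]/(F)$.

**Lemma 3.2**

*(a) The $E_T$ form a basis of all operators, $\mathcal E=\{\pm E_T\}$, and $E_T$ has trace zero for $T\neq\emptyset$.*

*(b) The map $E_a\mapsto z^a$ identifies $\mathcal E/\{\pm I\}$ with the additive group of $V$.*

*(c) Elements $E,E'$ with classes $v,v'\in V$ satisfy $EE'=(-1)^{\langle v,v'\rangle}E'E$ for a $z$-invariant alternating form on $V$. One has $\langle z^a,1\rangle=0$ for $|a|<d$ and $\langle z^d,1\rangle=1$.*

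*(d) $U$ has finite order. If $P$ is odd and $z^P=1$ in $V$, then $U^P$ is scalar.*

PROOF: The definition of $U$ gives
$$Z_0=X_d,\qquad\sigma^{-1}(X_{a+1})=X_aX_d^{f_a}\ \ (1\le a<d),\qquad\sigma^{-1}(X_1)=iZ_1^{f_1}\cdots Z_d^{f_d}X_d .$$
The first two identities yield $X_a=\prod_{b=a}^dZ_{a-b}^{f_b}$. Up to scalars, the $E_T$ are therefore the $4^d$ products of the $X_a$ and $Z_a$ with $1\le a\le d$. These products form a basis, commute up to sign, and have trace zero except for $I$. The third identity now reads
$$E_{-d}^{f_d}\cdots E_{-1}^{f_1}=E_1^{f_1}\cdots E_d^{f_d}\,E_0.\tag{3.3}$$
Thus the finite group $\{\pm E_T\}$ contains $E_{-d}$. It is consequently $\sigma$-stable and equals $\mathcal E$. Its quotient by $\pm I$ is a cyclic $\mathbb F[z,z^{-1}]$-module of size $4^d$ annihilated by $F$. This proves (a) and (b). For (c), note that $Z_1,\dots,Z_d$ commute, while $Z_d$ and $Z_0=X_d$ anticommute.

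Since $\sigma$ permutes the finite spanning set $\mathcal E$, some power of $U$ is scalar. The scalar lies in $\mathbb Z[i,\frac12]$ and has modulus one, so it is a power of $i$. If $z^P=1$ in $V$, then $\sigma^P(E_a)=\pm E_a$ with a sign independent of $a$. The total number of factors in (3.3) is odd, so the sign is $+$. $\Box$

Let $\operatorname{av}(B)$ denote the average of $\sigma^s(B)$ over a period of $\sigma$. For a polynomial $g$ let $Z[g]$ be the product of the $Z_a$ over the exponents $a$ occurring in $g$, in decreasing order. Define
$$H=\sum_{j=1}^n\operatorname{av}\big(Z[g_j]\big).$$
This operator commutes with $U$. Both have entries in $\mathbb Q(i)$.

**Proposition 3.3** *Let $G'\in\mathcal G_\delta$ and $G\approx G'$. Then $w'=w$, $d'=d$, and $p(U,H)_{0,0}=p(U',H')_{0,0}$ for every polynomial $p$ in two variables.*

PROOF: Lemma 2.2(b) gives $w'=w$. By (3.2) and Lemma 3.2(d),
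$$\limsup_{l\to\infty}2^{\delta-l}|A_l(W_0)|^2=2^d .$$
By (3.1) this formula also holds when $F=1$. Hence $d'=d$.

Now put $l=N+\delta-d$ and
$$\Sigma(u)=nl-2\,\mathrm{wt}(uG)=\sum_{j=1}^n\sum_{t=0}^{l-1}(-1)^{(ug_j)_t},\qquad m_k(N)=\frac1{\pi^NN^k}\sum_{\deg u<N-d}W_0^{\mathrm{wt}(uG)}\Sigma(u)^k .$$
The numbers $m_k(N)$ are determined by $A_l$. Expand $\Sigma(u)^k$ as a sum over $k$-tuples of pairs $(j,t)$. By (3.2) and unitarity, each tuple contributes at most $N^{-k}$ in modulus.

For all but $O(N^{k-1})$ tuples, the times lie in $[\delta,N-d)$ and are more than $\delta$ apart. Ordered so that $t_1<\dots<t_k$, such a tuple contributes
$$N^{-k}\big(\sigma^{-t_1}(Z[g_{j_1}])\cdots\sigma^{-t_k}(Z[g_{j_k}])\,U^N\big)_{0,0}.$$
As $N\to\infty$, the increasing tuples of times become equidistributed modulo the order of $\sigma$. Therefore
$$m_k(N)\longrightarrow(H^kU^s)_{0,0}\qquad\text{as }N\to\infty\text{ with }N\equiv s\pmod{\operatorname{ord}U}.\tag{3.4}$$
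Taking $N\equiv s$ modulo the orders of both $U$ and $U'$ finishes the proof. $\Box$

## 4 Reduction Modulo $1+i$

In this section let $F$ be squarefree. Since $F(0)=1$, this is equivalent to $z^P=1$ in $V$ for some odd $P$. Fix such a $P$ and let $\mathcal O=\mathbb Z_2[i,\zeta_P]$, where $\zeta_P$ is a primitive $P$-th root of unity. This is a complete discrete valuation ring with prime element $\pi$. Its residue field $\Bbbk$ has characteristic $2$, and $2=-i\pi^2$ and $i=1+i\pi$.

Regard the $x_a$ as functions with values $0,1\in\mathcal O$. Let $\mathcal M$ be the $\mathcal O$-lattice with basis
$$\xi_A=\pi^{|A|}\prod_{a\in A}x_a,\qquad A\subseteq\{1,\dots,d\}.$$
Put $\mathcal A=\operatorname{End}_{\mathcal O}(\mathcal M)$, and denote reduction modulo $\pi$ by a bar.

**Lemma 4.1**

*(a) For $E\in\mathcal E$ with class $v$, one has $(E-I)/\pi\in\mathcal A$. Its reduction $c(v)$ depends only on $v$ and is linear in $v$. Moreover, $c(v)^2$ is scalar and $c(v)c(v')+c(v')c(v)=\langle v,v'\rangle I$.*

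*(b) Let $D_T=\prod_{a\in T}(E_a-I)$, in increasing order. The operators $\pi^{-|T|}D_T$ with $T\subseteq\{1-d,\dots,d\}$ form a basis of $\mathcal A$.*

*(c) $U\mathcal M=\mathcal M$.*

PROOF: For $a\notin A$ we have $(Z_a-I)\xi_A=i\pi\xi_{A\cup\{a\}}$ and $(X_a-I)\xi_A=0$. For $a\in A$ we have $(Z_a-I)\xi_A=-2\xi_A$ and $(X_a-I)\xi_A=\pi\xi_{A\setminus\{a\}}-2\xi_A$. Thus all elements of $\mathcal E$ lie in $I+\pi\mathcal A$. The map $E\mapsto\overline{(E-I)/\pi}$ is a homomorphism killing $-I$. The remaining claims in (a) follow from $E^2=\pm I$ and Lemma 3.2(c).

By the same formulas, $c(V)$ contains, up to adding scalars, the operators that insert an element into $A$ or delete it from $A$. These generate $\bar{\mathcal A}$. By (a), the $4^d$ ordered products of the $c(z^a)$ then span $\bar{\mathcal A}$, which proves (b). It follows that $\sigma(\mathcal A)=\mathcal A$, so $U\mathcal M=\pi^k\mathcal M$ for some $k$. Since $U$ has finite order, $k=0$. $\Box$

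Next we diagonalize $\bar U$. Let $\mathcal I\subseteq\Bbbk$ be the set of roots of $F$. For $\alpha\in\mathcal I$ choose $\lambda_\alpha$ with $\lambda_\alpha+\lambda_\alpha^{-1}=\alpha$. The $2d$ elements $\lambda=\lambda_\alpha^{\pm1}$ are distinct and different from $1$. The primitive idempotents $v_\lambda$ of $V\otimes\Bbbk$ satisfy $v=\sum_\lambda v(\lambda)v_\lambda$ for all $v$.

Put $c_\lambda=c(v_\lambda)$, so that $\sigma(c_\lambda)=\lambda c_\lambda$. As $\sigma$ fixes scalars, we have $c_\lambda^2=0$, and $c_\lambda$ commutes with $c_\mu$ unless $\lambda\mu=1$. Lemma 3.2(c) gives the values of $\sum_\lambda\langle v_\lambda,v_{1/\lambda}\rangle\lambda^a$ for $-d<a\le d$. Solving this Vandermonde system by Lagrange interpolation yields
$$\langle v_{\lambda_\alpha},v_{1/\lambda_\alpha}\rangle=b_\alpha:=\frac1{\alpha\dot F(\alpha)} .$$
Define
$$c_\alpha^+=c_{1/\lambda_\alpha},\qquad c_\alpha^-=c_{\lambda_\alpha},\qquad Q_\alpha=b_\alpha^{-1}c_\alpha^+c_\alpha^- .$$
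The $Q_\alpha$ are commuting idempotents that commute with $\bar U$. The operator $c_\alpha^+$ maps $\ker Q_\alpha$ bijectively onto $\operatorname{im}Q_\alpha$, and
$$[Q_\alpha,c_\alpha^\pm]=c_\alpha^\pm,\qquad\bar Uc_\alpha^+=\lambda_\alpha c_\alpha^+\bar U.\tag{4.1}$$
Hence $\bar{\mathcal M}$ has a basis $(\psi_S)_{S\subseteq\mathcal I}$ such that $Q_\alpha$ fixes $\psi_S$ for $\alpha\in S$ and kills it otherwise. For some $\lambda_0\in\Bbbk^*$,
$$\bar U\psi_S=\Big(\lambda_0\prod_{\alpha\in S}\lambda_\alpha\Big)\psi_S.\tag{4.2}$$

By a *monomial* we mean a product of distinct $c_\lambda$, taken in a fixed order in which $c_\alpha^-$ directly follows $c_\alpha^+$. The monomials form a basis of $\bar{\mathcal A}$ consisting of eigenvectors of $\sigma$.

**Remark 4.2** An $\mathcal O$-linear combination $B$ of elements of $\mathcal E$ can be written as $\sum_T\beta_TD_T$ with $\beta_T\in\mathcal O$, because $E_T=\sum_{T_1\subseteq T}D_{T_1}$. Suppose $B\in\pi^k\mathcal A$. By Lemma 4.1(b), $\pi^{k-|T|}$ divides $\beta_T$ for $|T|\le k$, and $\overline{\pi^{-k}B}$ is a combination of monomials of degree at most $k$. If $B$ is a $\mathbb Z_2$-linear combination, only degrees congruent to $k$ modulo $2$ occur. Indeed, nonzero elements of $\mathbb Z_2$ have even valuation, and the relations in Lemma 4.1(a) preserve the parity of the degree.

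**Definition 4.3** A *relation of length* $m\ge1$ is a vector $\varepsilon\in\{0,\pm1\}^{\mathcal I}$ with $m$ nonzero entries such that $\prod_\alpha\lambda_\alpha^{\varepsilon_\alpha}=1$. A root $\alpha$ is *resonant* if $\varepsilon_\alpha\ne0$ for some relation of length $3$. Let $F_{\rm res}\in\mathbb F[y]$ be the product of $y-\alpha$ over the resonant roots.

We can write $Z[g_j]=E^{(j)}$ for $j\notin J$ and $Z[g_j]=iE^{(j)}$ for $j\in J$, where $E^{(j)}\in\mathcal E$ has class $g_j$. Thus
$$H=H_0+iH_1,\qquad H_0=\sum_{j\notin J}\operatorname{av}(E^{(j)}),\qquad H_1=\sum_{j\in J}\operatorname{av}(E^{(j)}).\tag{4.3}$$
Since $P$ is odd, $H_0$ and $H_1$ are $\mathbb Z_2$-linear combinations of elements of $\mathcal E$.

**Proposition 4.4** *There is $\eta_0\in\mathbb Z[i]$ such that $Y=\pi^{-3}(H-\eta_0I)$ lies in $\mathcal A$ and*
$$\bar Y=r_0I+\sum_{\alpha\in\mathcal I}r_\alpha Q_\alpha+R .$$
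*Here $r_0\in\Bbbk$, and $R$ is a combination of cubic monomials that involve only resonant roots.*

PROOF: Let $E\in\mathcal E$ have class $v$. Since $\sum_{s\bmod P}z^sv=0$, we have $\operatorname{av}(E)=I+\pi^2B$ with $B\in\mathcal A$. Let $E'\in\mathcal E$ have class $v'$. Then
$$[\operatorname{av}(E),E']=\frac2P\sum_{s:\ \langle z^sv,v'\rangle=1}\sigma^s(E)E',$$
and the number of summands is even. Dividing by $\pi^3$ and reducing gives
$$[\bar B,c(v')]=\sum_{s\bmod P}\langle z^sv,v'\rangle\,c(z^sv).$$
Both sides are linear in $v'$. For $v'=v_\lambda$ with $\lambda=\lambda_\alpha^{\pm1}$, the right side equals $b_\alpha v(\lambda)v(\lambda^{-1})c_\lambda$. By (4.1), the operator
$$\bar B-\sum_\alpha b_\alpha v(\lambda_\alpha)v(\lambda_\alpha^{-1})Q_\alpha$$
commutes with all $c_\lambda$ and is therefore scalar.

Summing over $j\in J$, we see that $\pi^{-2}(H_1-|J|I)$ reduces to $\sum_\alpha r_\alpha Q_\alpha$ plus a scalar. Summing over all $j$ and using $\sum_jh_j(\alpha)=0$, we see that $\pi^{-2}(H_0+H_1-nI)$ reduces to a scalar. This scalar lies in $\mathbb F$, because the operator is defined over $\mathbb Z_2[i]$. Hence $H_0+H_1-n_0I\in\pi^3\mathcal A$ for some $n_0\in\{n,n+2\}$.

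By Remark 4.2, the reduction of $\pi^{-3}(H_0+H_1-n_0I)$ is a combination of $\sigma$-invariant monomials of degree $1$ or $3$. There are none of degree $1$, and those of degree $3$ come from relations of length $3$. The claim now follows from $H=(H_0+H_1)+i\pi H_1$. $\Box$

The weight enumerator only gives access to the $(0,0)$-entries of operators. The next lemma shows that this entry detects every $\psi_S$.

**Lemma 4.5** *Suppose $\Pi\in\mathcal A$ reduces to the projection onto $\Bbbk\psi_S$ along the other basis vectors. Then $\Pi_{0,0}\ne0$.*

PROOF: Let $\chi=\pi^d\prod_a(1-x_a)\in\mathcal M$, and let $\mathrm{ev}$ be evaluation at $0$. Then $\pi^d\Pi_{0,0}=\mathrm{ev}(\Pi\chi)$. The reductions of $\chi$ and $\mathrm{ev}$ are nonzero. They are common right and left eigenvectors, respectively, of $c(z),\dots,c(z^d)$.

The vector $\psi_S$ is killed by $d$ of the operators $c_\lambda$. The corresponding $v_\lambda$ together with $z,\dots,z^d$ span $V\otimes\Bbbk$, since a nonzero combination of $z,\dots,z^d$ cannot vanish at $d$ nonzero points. By Lemma 4.1, every vector of $\bar{\mathcal M}$ is thus obtained from $\psi_S$ by applying a polynomial in $c(z),\dots,c(z^d)$. Hence $\overline{\mathrm{ev}}(\psi_S)\ne0$. The same argument in the dual space shows that the $\psi_S$-coordinate of $\bar\chi$ is nonzero. So $\mathrm{ev}(\Pi\chi)$ is a unit. $\Box$

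## 5 Recovering the Autocorrelations

We need conditions under which the joint eigenvalues of $\bar U$ and $\bar Y$ have few coincidences.

**Definition 5.1** A $K$-rough row $G$ is *regular* if $F$ is squarefree, $h_1,\dots,h_n$ are distinct, and every irreducible factor of $F$, say of degree $e$ and with root $\alpha$, satisfies the following.

1. $\sum\gcd(e,e_1)\le e^{1/4}$, where the sum runs over the other irreducible factors of $F$ of degree $e_1\le e$.
2. The multiplicative order of $\lambda_\alpha$ is at least $2^{e-1-e^{1/4}}$.
3. The conjugates of $r_\alpha$ span an $\mathbb F$-space of dimension at least $e-e^{1/4}$.

By condition 1 the factors have distinct degrees. By condition 3 a regular row is basic, because a common root of the $g_j$ would give a root $\alpha$ with $r_\alpha=0$.

Put
$$\kappa_e=\lceil3e^{1/4}\rceil+1,\qquad\Theta_K=\sum_{e>K}2^{2\kappa_e+1-e/(2\kappa_e)}.$$
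Then $\Theta_K\to0$ as $K\to\infty$. *From now on let $K$ be so large that $\Theta_K<4^{-n}$ and $e/(2\kappa_e)>4n$ for all $e>K$.* In particular, $\Theta_K<1/16$.

We write the group $\Gamma=\Bbbk^*\times\Bbbk$ additively. Put $\gamma_\alpha=(\lambda_\alpha,r_\alpha)$ and $\gamma(\varepsilon)=\sum_\alpha\varepsilon_\alpha\gamma_\alpha$. Subsets of $\mathcal I$ are identified with their indicator vectors. For $\gamma\in\Gamma$ let $\mu(\gamma)$ be the proportion of $S\subseteq\mathcal I$ for which some $S_1\ne S$ satisfies $\gamma(S_1)-\gamma(S)=\gamma$.

**Lemma 5.2** *Let $G$ be regular.*

*(a) There is no relation of length at most $4n$.*

*(b) One has $\mu(0)\le\Theta_K$. Moreover, $\mu(\gamma)\le\frac14+\Theta_K$ unless $\gamma=\pm\gamma_\alpha$ for some $\alpha$.*

PROOF: Consider an irreducible factor of degree $e$ and write $\kappa=\kappa_e$. The statements do not depend on the choices of the $\lambda_\alpha$. We may thus assume that the $\gamma_\alpha$ belonging to this factor are $(\lambda^{2^a},r^{2^a})$ for $0\le a<e$. Call $\varepsilon\in\{0,\pm1\}^e$ *light* if it has fewer than $e/(2\kappa)$ nonzero entries. Let $\Gamma_{<e}$ be generated by the $\gamma_\alpha$ of the factors of smaller degree. We claim:

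$(*)$ A coset of $\Gamma_{<e}$ contains $\gamma(\varepsilon)$ for at most $2^{2\kappa+1}$ vectors $\varepsilon\in\{0,\pm1\}^e$, and at most one of these vectors is light.

Let $\Phi(x)=\prod(x^{2e_1}-1)$, where $e_1$ runs over the smaller degrees. Let $x$ act on both components of $\Gamma$ by squaring. Then $\Phi$ kills $\Gamma_{<e}$, so the coset determines $\Phi\gamma(\varepsilon)$.

The second component of $\Phi\gamma(\varepsilon)$ confines $\varepsilon\bmod2$ to a coset of the cyclic code
$$\{c\in\mathbb F[x]/(x^e-1)\mid c\,\Phi\,r=0\}.$$
The kernel of $\Phi$ on $\mathbb F_{2^e}$ has dimension at most $\sum\gcd(e,2e_1)$. By conditions 1 and 3, the code therefore has dimension at most $\kappa$.

The first component determines $\sum_a\varepsilon_a2^a$ modulo the order of $\nu=\lambda^{\Phi(2)}$. Since $\lambda^{2^{2e}-1}=1$, conditions 1 and 2 show that this order is at least $2^{e-\kappa}$. So there are at most $2^\kappa$ possible supports for $\varepsilon$ and at most $2^{\kappa+1}$ possible values of $\sum_a\varepsilon_a2^a$. Support and value together determine $\varepsilon$, which gives the first part of $(*)$.

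The supports of two light vectors together miss $\kappa$ cyclically consecutive positions. A word of our cyclic code with that many consecutive zeros is zero. Hence two light vectors belonging to one coset have the same support. Half their difference is then a light vector $\varepsilon$ with
$$\nu^{\sum_a\varepsilon_a2^a}=1.\tag{5.1}$$
Squaring repeatedly and using $\nu^{2^e}=\nu^{\pm1}$, we can move its support into $[0,e-\kappa)$, at the cost of sign changes. The exponent is then smaller in modulus than the order of $\nu$, so $\varepsilon=0$. This proves $(*)$. It also proves (a), since the component of a short relation at the largest factor involved would be a nonzero light solution of (5.1).

For (b), consider the solutions $\varepsilon\in\{0,\pm1\}^{\mathcal I}$ of $\gamma(\varepsilon)=\gamma$, and go through the factors by decreasing degree. As long as the components of $\varepsilon$ are light, $(*)$ determines them uniquely. If the first component that is not light occurs in degree $e$, there are at most $2^{2\kappa_e+1}$ possibilities for it. Each of them, through $\varepsilon=S_1-S$, prescribes at least $e/(2\kappa_e)$ coordinates of $S$. All such solutions together therefore account for a proportion at most $\Theta_K$.

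At most one solution has only light components. For $\gamma=0$ it is the zero vector, which is excluded by $S_1\neq S$. For $\gamma\notin\{0,\pm\gamma_\alpha\}$ it has at least two nonzero entries and accounts for a proportion at most $\frac14$. $\Box$

Let $G$ be regular. Then $R=0$, and the joint eigenvalue of $(\bar U,\bar Y)$ on $\psi_S$ is $(\lambda_0,r_0)+\gamma(S)$. Call $S$ *simple* if no other subset has the same value $\gamma(S)$. There are at least $(1-\Theta_K)2^d$ simple sets.

For simple $S$, the projection onto $\Bbbk\psi_S$ is a polynomial in $\bar U$ and $\bar Y$. Since $\mathcal O$ is complete, it lifts to an idempotent $\Pi_S\in\mathcal O[U,Y]$ of rank one. On the image of $\Pi_S$, the pair $(U,H)$ acts by scalars $(\zeta_S,\eta_S)$. These pairs are distinct for distinct simple sets, and Lemma 4.5 gives
$$(\Pi_S)_{0,0}\ne0.\tag{5.2}$$

**Theorem 5.3** *Let $G$ be regular, and let $G'\in\mathcal G_\delta$ satisfy $G\approx G'$. Then $F'$ is squarefree and $F'(0)=1$. If moreover $\deg F'_{\rm res}\le K$, then $(h'_1,\dots,h'_n)$ is a permutation of $(h_1,\dots,h_n)$.*

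PROOF: By Proposition 3.3 we have $F'(0)=1$ and $d'=d$. We work over the fraction field of $\mathcal O$.

1) *For simple $S$, the pair $(\zeta_S,\eta_S)$ is a joint eigenvalue of $(U',H')$.* Otherwise some polynomial $p_1$ satisfies $p_1(\zeta_S,\eta_S)=1$ and $p_1(U',H')=0$. Write $\Pi_S=p_2(U,H)$. Proposition 3.3, applied to $p_1p_2$, then contradicts (5.2).

2) *$F'$ is squarefree.* Since $U^P$ is scalar, step 1 shows that $(U')^P$ acts as a scalar on a subspace $\mathcal N$ of dimension greater than $\frac34 2^d$. For $E\in\mathcal E'$, the element $E^{-1}(U')^{-P}E(U')^P$ of $\mathcal E'$ fixes $\mathcal N\cap E^{-1}\mathcal N$ pointwise. This space has dimension greater than $2^{d-1}$. An element of $\mathcal E'$ other than $\pm I$ has trace zero and square $\pm I$, so it cannot fix so large a space. Hence the commutator is $I$. Thus $z^P=1$ in $V'$, and Section 4 applies to $G'$ with the same ring $\mathcal O$.

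3) *If $\deg F'_{\rm res}\le K$, then $F'=F$ and $r'_\alpha=r_\alpha$ for all $\alpha$.* As $H$ and $H'$ share an eigenvalue, $\eta_0'\equiv\eta_0\pmod{\pi^3}$. We may therefore take $\eta_0'=\eta_0$. In the list of the $2^d$ joint eigenvalues of $(\bar U',\bar Y')$, counted with algebraic multiplicity, step 1 lets us mark one entry $(\lambda_0,r_0)+\gamma(S)$ for every simple $S$.

Let $\alpha$ be a nonresonant root of $F'$. The associated operators $c_\alpha^+$ and $Q_\alpha$ of $G'$ commute with $R'$. By (4.1) and Proposition 4.4, the list splits into $2^{d-1}$ pairs with difference $\gamma'_\alpha=(\lambda_\alpha,r'_\alpha)$. In at least $(\frac12-\Theta_K)2^d$ of these pairs both entries are marked. Thus
$$\mu(\gamma'_\alpha)\ge\tfrac12-\Theta_K>\tfrac14+\Theta_K .$$
By Lemma 5.2(b), $\alpha$ is a root of $F$ and $r'_\alpha=r_\alpha$.

So $F'/F'_{\rm res}$ divides $F$, and the cofactor has degree $\deg F'_{\rm res}\le K$. Since $G$ is $K$-rough, the cofactor is $1$. Hence $F'=F$, and therefore $U'=U$ and $\mathcal E'=\mathcal E$.

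4) *$H'-H\in\pi^{4n}\mathcal A$.* By step 3 we have $\bar Y'=\bar Y+\beta I$ for some $\beta\in\Bbbk$. If $\beta\ne0$, step 1 gives $\mu((1,\beta))\ge1-\Theta_K$, contrary to Lemma 5.2(b). Thus $\bar Y'=\bar Y$.

Suppose now that $H'-H=\pi^kB$ with $4\le k<4n$, $B\in\mathcal A$ and $\bar B\ne0$. By Remark 4.2, $\bar B$ is a combination of $\sigma$-invariant monomials of degree at most $k$. By Lemma 5.2(a), each of these is a multiple of a product of some $Q_\alpha$. Hence $\bar B\psi_S=\beta(S)\psi_S$ for a nonzero multilinear polynomial $\beta$ of degree less than $2n$. Such a polynomial is nonzero on a proportion at least $4^{-n}$ of the cube, as one sees by fixing all variables outside a monomial of maximal degree. So $\beta(S)\ne0$ for some simple $S$.

By step 1 there is $\phi\in\mathcal M\setminus\pi\mathcal M$ with $U\phi=\zeta_S\phi$ and $H'\phi=\eta_S\phi$. Since $\bar Y'=\bar Y$ and $S$ is simple, $\bar\phi$ is a nonzero multiple of $\psi_S$. But $\Pi_S(H'-H)\phi=0$, which gives $\beta(S)=0$. This is a contradiction.

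5) Expand $H'-H$ in the $D_T$. For $|T|\le4n-2$ the coefficient of $D_T$ is divisible by $2$, by step 4 and Remark 4.2. In view of (4.3), the same holds for $H'_0-H_0$ and $H_1'-H_1$ separately.

Modulo $2$, the coefficient of $D_T$ in an element of $\mathcal E$ with class $v$ is the product of the coordinates of $v$ indexed by $T$, in the basis $z^{1-d},\dots,z^d$. Since $P$ is odd, every $z$-invariant polynomial function $\Psi:V\to\mathbb F$ of degree at most $4n-2$ therefore satisfies
$$\sum_{j\in J}\Psi(g_j)=\sum_{j\in J'}\Psi(g_j'),\qquad\sum_{j\notin J}\Psi(g_j)=\sum_{j\notin J'}\Psi(g_j').\tag{5.3}$$

If $g,g'\in\mathcal P_\delta$ satisfy $g(1)=g'(1)$ and $gg^*\equiv g'g'^*\pmod F$, then $gg^*=g'g'^*$. Indeed, the difference is divisible by $yF$ and has degree at most $\delta-1\le d$.

Now fix $j_0$. The map $v\mapsto vv^*$ on $V$ is quadratic and $z$-invariant. Let $\Psi(v)$ be a product of at most $2n-1$ affine functions of $vv^*$ that equals $1$ at the residue of $h_{j_0}$ and $0$ at all other residues of the $h_j$ and $h_j'$. By the previous paragraph and the distinctness of the $h_j$, the sum in (5.3) that contains $\Psi(g_{j_0})$ equals $1$. Hence $h_{j_0}=h'_j$ for some $j$. As $h_1,\dots,h_n$ are distinct, the theorem follows. $\Box$

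## 6 Counting Regular Encoders

In this section and the next, $G$ is uniformly distributed on $\mathcal G_\delta$, and $\delta$ is large in terms of $n$ and $K$. Unless stated otherwise, implied constants depend only on $n$.

If $M\in\mathbb F[y]$ and $2\deg M\le\delta-3$, then each $g_j$ is uniformly distributed modulo $M$, even after its coefficients of $z$ and $z^{\delta-1}$ have been fixed. Being $K$-rough depends only on these coefficients and on the residues of the $g_j$ modulo the irreducible polynomials of degree at most $K$. By the Chinese Remainder Theorem, roughness is therefore independent of $G\bmod M$ whenever $\deg M\le2\delta/5$ and all irreducible factors of $M$ have degree greater than $K$.

**Lemma 6.1**

*(a) $\Pr(G\text{ is }K\text{-rough})\gg1/K$.*

*(b) Let $M$ be a product of at most three distinct irreducible polynomials different from $y$, and let $m=\deg M\le\delta$. Then*
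$$\Pr(M\text{ divides }F)\ll2^{-m}+\delta2^{-\delta}\ll m2^{-m}.$$

*(c) $\Pr(h_1=h_2)\ll\delta2^{-\delta}$.*

PROOF: (a) We have $\deg F\ge\delta-1$ with probability at least $\frac12$. The number $|J|$ is odd and less than $n$ with probability at least $2^{-n}$. Let $p\ne y$ be irreducible of degree $e$. Then $\mathbb F[z,z^{-1}]/(p)$ is a separable quadratic algebra over $\mathbb F[y]/(p)$ with norm $v\mapsto vv^*$. So $F\bmod p$ is a nondegenerate quadratic form in $2n$ variables, and it vanishes with probability at most $2^{-e}+4^{-e}$. All these events are independent for $e\le K$, and there are at most $2^e/e$ irreducible polynomials of degree $e$. Multiplying gives (a).

(b) After conditioning on $g_3,\dots,g_n$, the Cauchy–Schwarz inequality bounds the probability by $\Pr(h_1\equiv h_2\bmod M)$. Write $(g_1,g_2)=(ab_1,ab_2)$ with coprime $b_1,b_2\in\mathcal P_s$. Then $M=M_0M_1$, where $M_0$ divides $aa^*$ and $M_1$ divides $b_1b_1^*+b_2b_2^*$. Let $m_0,m_1$ be the degrees of $M_0,M_1$. For each of the at most eight such factorizations there are $O(2^{\delta-s-m_0})$ choices of $a$.

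If $s<m_1$, then $b_1b_1^*=b_2b_2^*$. Coprimality forces $b_2=\tilde b_1$, which leaves at most $2^s$ pairs.

If $s\ge m_1$, then $(b_1:b_2)$ is one of $\prod_{p\mid M_1}(2^{\deg p}+1)=O(2^{m_1})$ points of the projective line modulo $M_1$. Fix one pair over a given point. Its determinant with any other pair over that point is a multiple of $z^{m_1}M_1$ and has degree at most $2s$ in $z$. The determinant determines the other pair up to adding the fixed one. So there are $O(2^{2s-m_1})$ pairs in all.

Summing over $s$ gives $O(\delta2^\delta+2^{2\delta-m})$ pairs $(g_1,g_2)$, as required. The count for $b_2=\tilde b_1$ alone proves (c). $\Box$

**Proposition 6.2** *The proportion of $K$-rough rows that are not regular is $O(K^{-1/5})$.*

PROOF: By Lemma 6.1(a) and (c), coincidences among the $h_j$ are negligible.

1) We first treat conditions 1 and 2. Let $p,p_1$ denote distinct irreducible polynomials of degrees $e\ge e_1>K$. Put $\omega(p)=1$ if $p$ violates condition 2, put $\omega(pp_1)=e^{-1/4}\gcd(e,e_1)$, and let $\omega$ vanish elsewhere. If one of the two conditions fails, then $\sum_{M\mid F}\omega(M)\ge1$. We claim that
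$$\sum_{\deg M=m}\omega(M)\ll2^mm^{-6/5}.\tag{6.1}$$

The products of two factors contribute at most a constant times
$$2^mm^{-5/4}\sum_{e_1\le m}\frac{\gcd(m,e_1)}{e_1}.$$
The last sum is at most $1+\log m$ times the number of divisors of $m$.

For a single factor of degree $m$, the element $\lambda_\alpha$ lies in a cyclic group of order $N=2^m\pm1$. For a random element of this group, the logarithm of the index of the subgroup it generates has mean $\sum_{\ell^a\mid N}\ell^{-a}\log\ell$. This is $O(\log m)$, because $N$ has at most $m+1$ prime divisors $\ell$. By Markov's inequality, $O(2^mm^{-1/4}\log m)$ elements violate condition 2, and each violating polynomial accounts for $2m$ of them. This proves (6.1).

Now take the expectation of $\sum_{M\mid F}\omega(M)$ conditionally on roughness. By independence and Lemma 6.1(b), the degrees $K<m\le\delta/3$ contribute $O(K^{-1/5})$. By Lemma 6.1(a) and (b), the other degrees contribute at most a constant times
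$$K\sum_{\delta/3<m\le\delta}m^{-6/5}\big(1+\delta2^{m-\delta}\big)\ll K\delta^{-1/5}.$$

2) It remains to treat repeated factors and condition 3. By the normal basis theorem, the codimension of the span of the conjugates of a random $r\in\mathbb F_{2^e}$ is distributed as $X=\deg\gcd(\rho,x^e-1)$ for a random $\rho\in\mathbb F[x]/(x^e-1)$. The polynomial $x^e-1$ has at most $\min(2^k,e)$ irreducible factors $q$ of degree $k$. Hence
$$\mathbb E\,2^{X/10}\le\prod_q\big(1-2^{-0.9\deg q}\big)^{-1}\le\exp\big(O(e^{1/10})\big),$$
and therefore $\Pr(X>e^{1/4})\ll e^{-4}$.

It suffices to bound the failure probability with $h_J$ formed from each fixed nonempty proper subset $J$, say with $1\in J$ and $2\notin J$. Given $g_3,\dots,g_n$, the pair $(h_J,F)$ is a bijective affine function of $(h_1,h_2)$. For irreducible $p$ of degree $e>K$, let $\mathcal B_p$ be the event that $F\neq0$ and $p$ is either a repeated factor of $F$ or a simple factor violating condition 3. If $(h_1,h_2)$ were uniform modulo $p^2$, then $\mathcal B_p$ would have probability $O(2^{-e}e^{-4})$.

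For $e\le\delta/5$, the $g_j$ are uniform modulo $p^2$, independently of roughness. Each value of the norm $h_j\bmod p^2$ has probability at most $3\cdot4^{-e}$, as a direct count shows both when the quadratic algebra is a field and when it is split. So the true probability is at most $9$ times the uniform one, and these $p$ contribute $O(K^{-4})$.

For $e>\delta/5$, the union of the $\mathcal B_p$ would have probability $O(\delta^{-4})$ if $h_1,h_2$ were uniform polynomials of degree at most $\delta$. By Lemma 6.1(c), the true density of $(h_1,h_2)$ with respect to this uniform law has $L^2$-norm $O(\delta)$. By Cauchy–Schwarz, the union has probability $O(1/\delta)$, and hence conditional probability $O(K/\delta)$. $\Box$

Theorem 5.3 does not cover rows $G'$ with many resonant roots. These are much rarer than rough rows.

**Proposition 6.3** *Let $\mathcal W\subseteq\mathcal G_\delta$ consist of the rows for which $F$ is squarefree, $F(0)=1$ and $\deg F_{\rm res}>K$. Then $\Pr(\mathcal W)\ll K^{-3/2}$.*

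PROOF: Let $X$ be the sum of the degrees of the distinct irreducible divisors $p\ne y$ of $F$ with $\deg p\le K^{1/4}$. Lemma 6.1(b) gives $\mathbb EX^2\ll K^{1/2}$, so $\Pr(X>K)\ll K^{-3/2}$.

If $G\in\mathcal W$ and $X\le K$, there is a relation of length $3$ in which a factor $p$ of largest degree has degree $e>K^{1/4}$. Let $M_1$ be the product of the other factors involved, and let $m_1\le2e$ be its degree. There are at most $2^{m_1}$ choices for $M_1$. Given $M_1$, there are $O(e^2)$ choices for the contribution $\rho$ of its roots to the relation.

The roots of $p$ contribute $\lambda^k$. Here $\lambda+\lambda^{-1}$ is a root of $p$, and $k$ is a signed sum of at most three distinct powers $2^a$. After replacing $\lambda$ by a conjugate, all these $a$ lie in $[0,2e/3]$. The equation $\lambda^k\rho=1$ with $0<|k|<2^{2e/3+1}$ thus leaves $e^{O(1)}2^{2e/3}$ choices for $p$. By Lemma 6.1(b), the total probability is at most a constant times $\sum_{e>K^{1/4}}e^{O(1)}2^{-e/3}\ll K^{-3/2}$. $\Box$

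## 7 Partial Reversals

If $g,g'\in\mathcal P_\delta$ satisfy $gg^*=g'g'^*$, then cancelling $a=\gcd(g,g')$ shows that
$$g=ab,\qquad g'=a\tilde b\tag{7.1}$$
for some $b$. We will see that the weights of short codewords almost always detect such partial reversals. We use Esseen's inequality [16, Lemma 7.17]: for a random vector $X\in\mathbb R^k$ and $\rho>0$,
$$\sup_x\Pr\big(|X-x|\le1/\rho\big)\le C_k\,\rho^{-k}\int_{|\theta|\le\rho}\big|\mathbb E\exp(i\theta\cdot X)\big|\,d\theta.\tag{7.2}$$

**Lemma 7.1** *For each $k$ there is $c>0$ such that the following holds for large $\delta$. Let $p_1,\dots,p_k$ be distinct polynomials with constant term $1$ and degree at most $2\delta^{1/5}$. Let $a$ be uniform on $\mathcal P_s$, where $s\ge\delta/2$. Let $\mathcal T\subseteq\mathbb Z$ contain all integers of $[\delta/8,\delta/4]$, and put $X_\nu=\#\{t\in\mathcal T\mid(ap_\nu)_t=1\}$. Then*
$$\big|\mathbb E\exp(i\theta\cdot X)\big|\le\exp(-c\delta|\theta|^2)\qquad\text{for }|\theta|\le c\delta^{-1/4}.$$

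PROOF: Constants may depend on $k$. Inside $[\delta/8,\delta/4]$ choose $\gg\sqrt\delta$ blocks of length $\lfloor\sqrt\delta\rfloor$, separated by gaps of length $\lceil2\delta^{1/5}\rceil$. Condition on the coefficients of $a$ outside the blocks. Up to a constant, $\theta\cdot X$ becomes a sum of independent centered variables, one for each block. Each is a sum of terms $-\frac12\theta_\nu(-1)^{(ap_\nu)_t}$.

Consider the signs $(-1)^{(ap_\nu)_t}$ that involve only coefficients of a given block. They are distinct nontrivial characters, because the linear form $(ap_\nu)_t$ determines $t$ and $p_\nu$. For fixed $\nu$ they are independent. The remaining terms of the block are bounded in total by $O(|\theta|\delta^{1/5})$.

Each block variable therefore has variance $\asymp|\theta|^2\delta^{1/2}$ and third absolute moment $O(|\theta|^3\delta^{3/4})$. By Taylor's formula, its characteristic function has modulus at most $\exp(-c_1|\theta|^2\delta^{1/2})$ in the stated range, for some $c_1>0$. Multiplying over the blocks gives the claim. $\Box$

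**Proposition 7.2** *With probability tending to $1$ as $\delta\to\infty$, every $G'\in\mathcal G_\delta$ with $G'\approx G$ and $h_j'=h_j$ for all $j$ equals $G$ or $\tilde G$.*

PROOF: Let $G'$ be any other such row.

1) Suppose first that $g'_j=\tilde g_j$ on a nonempty proper subset of the indices and $g_j'=g_j$ elsewhere. Let $u=1+z+z^3$. By Lemma 2.2(b), $\mathrm{wt}(uG)=\mathrm{wt}(u_1G')$ for some $u_1\in\mathcal P_3$. Fix the subset and $u_1$. We have $\mathrm{wt}(u_1\tilde g_j)=\mathrm{wt}(\tilde u_1g_j)$. Since $u\neq\tilde u$, one of $u_1,\tilde u_1$ differs from $u$.

So there are an index $j$ and $u_2\ne u$ such that $\mathrm{wt}(ug_j)-\mathrm{wt}(u_2g_j)$ is prescribed by the other generators. By Lemma 7.1 and (7.2), this has probability $O(\delta^{-1/4})$.

2) Otherwise $g'_j\notin\{g_j,\tilde g_j\}$ for some $j$, say $j=1$. Write $g_j=a_jb_j$ and $g_j'=a_j\tilde b_j$ as in (7.1), and put $a=a_1$, $b=b_1$. Then $a\ne\tilde a$ and $b\ne\tilde b$. Replacing $G'$ by its reversal interchanges $a_j$ and $b_j$, so we may assume $\beta:=\deg b\le\delta/2$.

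There are at most $(\delta+1)^n$ choices for the degrees of the $b_j$. For each choice there are at most $2^{n\delta}$ tuples $(a_j,b_j)_j$. It thus suffices to show that a uniformly random tuple with given degrees satisfies both $b\ne\tilde b$ and $G\approx G'$ with probability $O(\delta^{-n-1})$.

Put $k=40(n+1)$, and choose $m$ such that $\mathcal P_m$ contains $k+1$ irreducible polynomials. Fix the permutation $\tau$ of Lemma 2.2(b), for which there are $O(1)$ choices. Condition on everything except $a$. Then $G\approx G'$ prescribes the values of
$$X_u=\mathrm{wt}(uab)-\mathrm{wt}\big(\tau(u)a\tilde b\big),\qquad u\in\mathcal P_m .$$

3) Let $\beta\le\delta^{1/5}$. If $ub$ is a multiple of $\tilde b$, then the nonconstant polynomial $\tilde b/\gcd(b,\tilde b)$ divides $u$. This happens for at most one irreducible $u$. For $k$ of the others, the $2k$ polynomials $ub$ and $\tau(u)\tilde b$ are distinct. Lemma 7.1 and (7.2) bound the probability by $O(\delta^{-k/4})$.

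4) Let $\beta>\delta^{1/5}$. Put $t_0=\lfloor\delta^{1/5}\rfloor$ and $\ell=\lfloor\delta^{1/20}\rfloor$. We claim that, for all but a proportion $O(\delta^{-n-1})$ of the $b$, any $\ell$ of the bits
$$(ab)_t,\quad(a\tilde b)_t,\qquad t_0\le t\le\delta-t_0,\tag{7.3}$$
are independent and uniform as functions of $a$.

A nonempty sum of at most $\ell$ of these bits is a bilinear form in the coefficients of $a$ and $b$. Restrict its matrix to the coefficients other than the constant and leading ones. The restricted matrix is a sum of at most $\ell$ diagonals and antidiagonals. Each has at least $t_0-1$ entries, and any two meet at most once. So the matrix has at least $t_0-\ell$ nonzero entries, with at most $\ell$ in each row and column. Its rank is therefore at least $(t_0-\ell)/\ell^2\ge\frac12\delta^{1/10}$.

The sum can thus be constant in $a$ only for a proportion at most $2^{-\delta^{1/10}/2}$ of the $b$. A union bound over the at most $(2\delta+1)^\ell$ sums proves the claim.

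Fix $b$ as in the claim and choose $k$ distinct $u\in\mathcal P_m$. Define $X^0\in\mathbb R^k$ like $(X_u)$, but count only the positions $t_0+m\le t\le\delta-t_0$. Then $X^0=X+O(t_0)$. Define $X^1$ like $X^0$, with $ab$ and $a\tilde b$ replaced by two independent uniform elements of $\mathcal P_\delta$.

The entries of $X^0$ are polynomials of degree at most $m+1$ in the bits (7.3). Hence $\theta\cdot X^0$ and $\theta\cdot X^1$ have the same moments up to order $q$, the largest even integer not exceeding $\ell/(m+1)$. The variable $\theta\cdot X^1$ is a combination of $2k$ sums of independent signs. By Khintchine's inequality its $L^q$-norm is $O(|\theta|\sqrt{q\delta})$.

Let $\rho$ be a sufficiently small constant times $\sqrt{q/\delta}$. By Taylor's formula, the characteristic functions of $X^0$ and $X^1$ differ by at most $2^{1-q}$ for $|\theta|\le\rho$. Lemma 7.1 bounds the characteristic function of $X^1$ in this range, and $t_0=o(1/\rho)$. So (7.2), applied to $X^0$, bounds the probability by
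$$O\big(q^{-k/2}+2^{-q}\big)=O(\delta^{-n-1}).\qquad\Box$$

## 8 An Equivalence Theorem for the Weight Enumerator

We can now prove the main result. Its statement holds for all $K\geq1$, since it is vacuous for small $K$ once $C_n$ is large enough.

**Theorem 8.1** *For every $n\ge2$ there are constants $C_n,c_n>0$ with the following properties.*

*(a) Let $K\ge1$, and let $\delta$ be sufficiently large in terms of $n$ and $K$. Then all but a proportion at most $C_nK^{-1/5}$ of the $K$-rough rows in $\mathcal G_\delta$ are determined by their weight enumerators.*

*(b) For all sufficiently large $\delta$, a proportion at least $c_n$ of the binary $(n,1,\delta)$ codes $\mathcal C$ satisfy the following. Every binary convolutional code of length $n$ with the same weight enumerator as $\mathcal C$ arises from $\mathcal C$ by a permutation of the coordinates and possibly a reversal of time.*

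PROOF: (a) Let $K$ be as large as required in Section 5. Let $\mathcal R$ be the set of regular rows that have the property in Proposition 7.2. By Lemma 6.1(a) and Propositions 6.2 and 7.2, $\mathcal R$ contains all but a proportion $O(K^{-1/5})$ of the $K$-rough rows. Its members are basic.

Let $G\in\mathcal R$ and $G'\in\mathcal G_\delta$ with $G\approx G'$. By Theorem 5.3 and Proposition 7.2, either $G'$ is equivalent to $G$ or $G'\in\mathcal W$. By Lemma 5.2(a), $\mathcal R$ and $\mathcal W$ are disjoint. In particular, two members of $\mathcal R$ with the same enumerator are equivalent.

Each element of $\mathcal W$ therefore shares its enumerator with at most $2\cdot n!$ members of $\mathcal R$. By Lemma 2.2(a), at most $2\cdot n!\,|\mathcal W|$ members of $\mathcal R$ fail to be determined by their weight enumerators. By Proposition 6.3 and Lemma 6.1(a), these form a proportion $O(K^{-1/2})$ of the $K$-rough rows.

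(b) Fix a large $K$ with $C_nK^{-1/5}\le\frac12$. Part (a) and Lemma 6.1(a) give $\gg2^{n\delta}$ rows that are determined by their weight enumerators. Distinct basic rows generate distinct codes, and there are at most $2^{n(\delta+1)}$ binary $(n,1,\delta)$ codes. $\Box$

In particular, the number of distinct weight enumerators of binary $(n,1,\delta)$ codes has order $2^{n\delta}$, as does the number of codes. For duality we obtain the following.

**Corollary 8.2** *Let $G\in\mathcal G_\delta$ be determined by its weight enumerator, and let $\mathcal C=\operatorname{im}G$. If a binary code $\mathcal C'$ of length $n$ has the same weight enumerator as $\mathcal C$, then $\widehat{\mathcal C'}$ and $\widehat{\mathcal C}$ have the same weight enumerator. Moreover, after relabeling the states, $\Lambda'$ equals $\Lambda$ or $\Lambda^t$.*

PROOF: Permutations of the coordinates change none of these objects, so let $G'=\tilde G$. The map $v\mapsto z^{l-1}v^*$ is a weight-preserving bijection between the words of degree less than $l$ in the two dual codes. Now apply (2.1). The state diagram of $\tilde G$ is that of $G$ with all edges and all state vectors reversed. $\Box$

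The eigenvalues found in Section 5 also show that, for regular encoders, the $2^\delta\times2^\delta$ adjacency matrix cannot be replaced by a much smaller matrix.

**Proposition 8.3** *Let $G$ be regular, with $K$ as in Section 5. Suppose $A_l=\mathbf b\,\Lambda_0^{\,l}\,\mathbf c$ for all $l$, where the square matrix $\Lambda_0$, the row $\mathbf b$ and the column $\mathbf c$ have entries in $\mathbb C(W)$. Then $\Lambda_0$ has size at least $(1-\Theta_K)2^{\delta-1}$.*

PROOF: Let $D$ be the size of $\Lambda_0$. The $(D+1)$-minors of the Hankel matrix $(A_{l_1+l_2})$ vanish identically in $W$. With $l=N+\delta-d$ and $m_k(N)$ as in the proof of Proposition 3.3, we have for $x>0$
$$\pi^{-N}\exp(nl/x)\,A_l\big(W_0\exp(-2/x)\big)=\sum_{k\ge0}\frac{(N/x)^k}{k!}\,m_k(N).$$
Here $|m_k(N)|\le(2n)^k$ for $N\ge\delta$. Let $x\to\infty$, with $N/x\to t>0$ and $N\equiv s\pmod{\operatorname{ord}U}$. By (3.4), the right side tends to $(\exp(tH)U^s)_{0,0}$.

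The factors in front of $A_l$ only rescale rows and columns of the Hankel matrix. The operators $\exp(tH)U^s$ span the algebra generated by $U$ and $H$. Hence the bilinear form $(B_1,B_2)\mapsto(B_1B_2)_{0,0}$ on this algebra has rank at most $D$. The form is defined over $\mathbb Q(i)$, so it has the same rank over the fraction field of $\mathcal O$. On the idempotents $\Pi_S$ with $S$ simple it is diagonal, with nonzero diagonal entries by (5.2). Therefore $D\ge(1-\Theta_K)2^d$, and $d\ge\delta-1$. $\Box$

## Conclusion

We have shown that the classical weight enumerator is a complete invariant, up to permutation and time reversal, for a positive proportion of the binary codes of rate $1/n$ and large degree. For these codes it determines the weight enumerator of the dual. We have not obtained a closed transformation formula like the one in [7], [8], and we have not computed the constant $c_n$.

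It remains open whether almost all basic rows in $\mathcal G_\delta$ are determined by their weight enumerators. Our method needs $F$ to be squarefree with $F(0)=1$, so that the averages in Section 4 have odd length, and it avoids the coincidences caused by small factors of $F$. Codes of higher dimension and codes over other fields are also left open.

## References

[1] K. A. S. Abdel-Ghaffar. On unit constraint-length convolutional codes. *IEEE Trans. Inform. Theory* 38, 1992.

[2] J. Acharya, H. Das, O. Milenkovic, A. Orlitsky, and S. Pan. String reconstruction from substring compositions. arXiv:1403.2439.

[3] I. E. Bocharova, F. Hug, R. Johannesson, and B. D. Kudryashov. Dual convolutional codes and the MacWilliams identities. *Probl. Inf. Transm.* 48, 2012.

[4] G. D. Forney, Jr. MacWilliams identities for terminated convolutional codes. arXiv:1001.0723.

[5] H. Gluesing-Luerssen. On the weight distribution of convolutional codes. *Linear Algebra Appl.* 408, 2005. arXiv:cs/0501016.

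[6] H. Gluesing-Luerssen. On isometries for convolutional codes. arXiv:0902.2235.

[7] H. Gluesing-Luerssen and G. Schneider. On the MacWilliams identity for convolutional codes. *IEEE Trans. Inform. Theory* 54:1536–1550, 2008. arXiv:cs/0603013.

[8] H. Gluesing-Luerssen and G. Schneider. A MacWilliams identity for convolutional codes: the general case. *IEEE Trans. Inform. Theory* 55:2920–2930, 2009. arXiv:0805.3484.

[9] H. Gluesing-Luerssen and G. Schneider. State space realizations and monomial equivalence for convolutional codes. arXiv:cs/0603049.

[10] F. J. MacWilliams. *Combinatorial problems of elementary abelian groups.* PhD thesis, Harvard University, 1962.

[11] R. J. McEliece. How to compute weight enumerators for convolutional codes. In *Communications and Coding*, Wiley, 1998.

[12] G. Nebe, E. M. Rains, and N. J. A. Sloane. The invariants of the Clifford groups. *Des. Codes Cryptogr.* 24, 2001.

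[13] M. Pollicott and H. Weiss. Free energy as a dynamical invariant (or can you hear the shape of a potential?). *Comm. Math. Phys.* 240, 2003.

[14] J. Rosenblatt and P. D. Seymour. The structure of homometric sets. *SIAM J. Algebraic Discrete Methods* 3, 1982.

[15] J. B. Shearer and R. J. McEliece. There is no MacWilliams identity for convolutional codes. *IEEE Trans. Inform. Theory* 23:775–776, 1977.

[16] T. Tao and V. Vu. *Additive Combinatorics.* Cambridge University Press, 2006.

[17] D. Vertigan. Bicycle dimension and special points of the Tutte polynomial. *J. Combin. Theory Ser. B* 74, 1998.

[18] A. J. Viterbi. Convolutional codes and their performance in communication systems. *IEEE Trans. Commun. Technol.* 19, 1971.
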